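\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Phibf{\mathbf{\Phi}}
\def\Psibf{\mathbf{\Psi}}
\def\Sbf{\mathbf{S}}
\def\RR{\tfrac{1}{s}\mathcal{RH}_\infty}
\def\Htwo{\mathcal{H}_2}
\def\Hinf{\mathcal{H}_\infty}
\def\Pcal{\mathcal{P}}
\def\Qcal{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\eps{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\bf Near-Optimal Distributed $\Hinf$ Control via Simple Poles,\\ Uniformly over Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of closed-loop poles needed for distributed $\Hinf$ state feedback in continuous-time system level synthesis (SLS). For any feasible sparsity-constrained problem with positive definite weights, we add $O(\eps^{-1}\log(1/\eps))$ explicit simple poles to those of the column-wise LQR problems. This yields an exactly feasible response whose cost is within a factor $1+\eps$ of the infimum. The implied constant is polynomial in the state dimension and independent of the numerical data, and no rational optimum is assumed. For poles shared across a large network with bounded local parameters, the dependence on $\eps$ is optimal up to logarithms. Even when poles are chosen freely, plants with 12 states can require $\Omega(\eps^{-1/2})$ of them.
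\end{abstract}

\section{Introduction}

Networked plants such as power grids combine fast, slow, and lightly damped dynamics. System level synthesis (SLS) \cite{anderson} makes local control of such plants a convex problem, but an infinite-dimensional one. Du and Li \cite{duli} make the continuous-time problem finite by fixing a set $\Pcal$ of closed-loop poles and optimizing the residues. Every pole adds decision variables and controller states, so one needs to know how many poles to use and where to put them.

The guarantee in \cite[Theorem 4]{duli} is that a given rational $\Sbf$ can be approximated with error $c_sD(\Pcal)$, where $D(\Pcal)$ is the max-min distance from the poles of $\Sbf$ to $\Pcal$. The constant depends on the poles and residues of $\Sbf$, and the approximant need not satisfy the SLS constraints. That theorem follows the discrete-time work of Fisher, Hug, and D\"orfler \cite{fisher1,fisher2}, who also show that $O(\eps^{-2})$ poles give relative suboptimality $\eps$. They impose no sparsity constraints and assume a rational optimum, on which their constant depends. Classical interpolation \cite{walsh} converges geometrically for a fixed rational target, at a rate that again depends on the target. However, structured $\Hinf$ problems need not have rational optima \cite{megretski}. More is known for $\Htwo$ in discrete time: the localized problem reduces to Riccati equations \cite{yu}, and horizons independent of network size suffice under uniform regularity assumptions \cite{zhou}. We know of no bound for the localized $\Hinf$ problem that holds uniformly over plants.

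We prove such a bound for feasible problems with positive definite weights. Theorem~\ref{thm:main} achieves relative suboptimality $\eps$, with all constraints met exactly, using each column's LQR poles together with
\begin{equation}\label{eq:count}
 K\le C\,\frac{M^2\nu^2\sqrt{\Delta}}{\eps}\,\log\frac{M\nu\Delta}{\eps}
\end{equation}
shared simple poles. Here $C$ is an absolute constant, $\nu$ and $\Delta$ are neighborhood sizes, at most the state dimension $n$, and $M\le n\nu$ counts clusters of LQR poles. Thus the count stays bounded under arbitrarily light damping and arbitrarily separated time scales. On grids, the count per column can also be made independent of network size (Corollary~\ref{cor:grid}).

We also give two lower bounds. There are networks with bounded $M,\nu,\Delta$, whose size grows with $1/\eps$, that need $\Omega(\eps^{-1}/\log^2(1/\eps))$ shared poles (Theorem~\ref{thm:shared}). There are 12-state plants that need $\Omega(\eps^{-1/2})$ poles however these are chosen (Theorem~\ref{thm:free}). For fixed dimension, we leave open the gap between the exponents $1/2$ and $1$.

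Section~\ref{sec:setup} states the problem, and Section~\ref{sec:sls} describes the feasible columns. Section~\ref{sec:poles} selects the poles and states an approximation theorem with absolute constants. Section~\ref{sec:control} applies it to control, and Section~\ref{sec:lower} proves the lower bounds.

\textbf{Notation:} $\RR$ denotes the real rational, stable, strictly proper transfer matrices. The norm $\norm{\cdot}$ is Euclidean or spectral, and $\norm{\cdot}_\infty$ is its supremum over $\ii\R$. Degree means McMillan degree. A point in the open left half-plane (OLHP) is written $p=-r_p+\ii\omega_p$, and its all-pass factor is
\[
 b_p(s)=\frac{s+\overline p}{s-p}=1-\frac{2r_p}{s-p}.
\]
Unless stated otherwise, $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants.

\section{Problem setup}\label{sec:setup}

\subsection{Local communication and control}
The plant is $\dot x=Ax+Bu+w$, with $x(t)\in\R^n$. As in \cite{anderson,duli}, the design variables are the responses $\Phibf_x,\Phibf_u$ from $w$ to $x$ and $u$. They are \emph{feasible} if
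\begin{equation}\label{eq:sls}
 (sI-A)\Phibf_x-B\Phibf_u=I,\qquad \Phibf_x,\Phibf_u\in\RR,\qquad
 \Phibf_x\in\mathcal S_x,\quad \Phibf_u\in\mathcal S_u .
\end{equation}
The sparsity patterns $\mathcal S_x,\mathcal S_u$ encode local communication and local disturbance rejection. We allow arbitrary patterns.

\subsection{Problem statement}
We assume throughout that \eqref{eq:sls} is feasible and that the weights satisfy $Q\succ0$, $R\succ0$. Set
\[
 W=\operatorname{blkdiag}(Q,R),\qquad
 \Psibf=W^{1/2}\begin{bmatrix}\Phibf_x\\ \Phibf_u\end{bmatrix},\qquad
 \gamma^*=\inf_{\eqref{eq:sls}}\norm{\Psibf}_\infty .
\]
A feasible $\Psibf$ is \emph{$\eps$-optimal} if $\norm{\Psibf}_\infty\le(1+\eps)\gamma^*$. We seek an $\eps$-optimal response with few poles.

\textbf{Neighborhood sizes.} Let $\nu$ be the largest number of entries allowed in a column of $\Phibf_x$. Let $I_j$ be the set of rows allowed in column $j$ of the stacked response. Columns $i$ and $j$ \emph{interact} if the $I_i\times I_j$ submatrix of $W$ is nonzero. Let $\Delta$ be the largest number of columns that interact with one column, itself included. If each column $E_j$ of a matrix $E$ lies in $W^{1/2}\mathbb C^{I_j}$, then $E^*E$ has at most $\Delta$ nonzero entries per row. Hence
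\begin{equation}\label{eq:gram}
 \norm{E}\le\sqrt\Delta\,\max_j\norm{E_j}.
\end{equation}

\section{System level synthesis}\label{sec:sls}

The constraints \eqref{eq:sls} separate by columns, although the $\Hinf$ cost does not. We first reduce each column to an LQR problem. This is the idea used for discrete-time $\Htwo$ control in \cite{yu}.

\begin{lemma}\label{lem:column}
For each $j$ there are a real Hurwitz matrix $A_j$ of size $n_j\le\nu$ and real $C_j,D_j,\xi_j$, with
\begin{equation}\label{eq:lossless}
 A_j+A_j^\top+C_j^\top C_j=0,\qquad D_j^\top D_j=I,
\end{equation}
such that the feasible $j$th columns of $\Psibf$ are exactly $\psi_j=\psi_j^0+U_jq_j$ with $q_j\in\RR$, where
\[
 \psi_j^0=C_j(sI-A_j)^{-1}\xi_j,\qquad U_j=D_j-C_j(sI-A_j)^{-1}C_j^\top D_j .
\]
The column $\psi_j^0$ is $\Htwo$-optimal.
\end{lemma}

\begin{proof}
Call a solution of $\dot x=Ax+Bu$ admissible if $(x,u)$ is supported in $I_j$ and its Laplace transform lies in $\RR$. Feasible columns correspond to admissible solutions with $x(0)=e_j$. Let $V$ be the space of initial states of admissible solutions, so $\dim V\le\nu$. Time shifts preserve admissibility. Admissible solutions therefore take values in the subspace
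\[
 \{(x,u)\text{ supported in }I_j:\ x\in V,\ Ax+Bu\in V\}.
\]
This subspace projects onto $V$, so it has the form $\{(x,Fx+Gq):x\in V\}$, with $q$ free and $G^\top RG=I$. Here $G$ may have no columns.

The admissible solutions are thus the solutions in $V$ of $\dot x=(A+BF)x+BGq$ with transforms in $\RR$. This system is stabilizable by the definition of $V$, and $x^\top Qx+u^\top Ru$ is positive definite in $(x,q)$. Its Riccati equation has a stabilizing solution $P\succ0$. Absorb the optimal gain into $F$ and choose coordinates on $V$ with $P=I$. Let $(A_j,B_j,C_j,D_j)$ be the resulting realization from $q$ to the weighted output, and let $\xi_j$ represent $e_j$. The optimal gain is now zero, which means $B_j=-C_j^\top D_j$. The Riccati equation becomes the first identity in \eqref{eq:lossless}, and $D_j^\top D_j=G^\top RG=I$.
\end{proof}

We call the eigenvalues of $A_j$ the \emph{local poles} of column $j$. A response \emph{uses the shared poles} $\Pcal$, a multiset in the OLHP, if $\psi_j(s)\det(sI-A_j)\prod_{p\in\Pcal}(s-p)$ is a polynomial for every $j$.

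We will need a standard bound. Let $G$ be strictly proper of degree at most $k$, with all poles in one of the open half-planes $\re s<0$, $\re s>0$. Let $H$ be proper and rational with all poles in the other. Complex coefficients are allowed. Then
\begin{equation}\label{eq:glover}
 \norm{G}_\infty\le 2k\norm{G+H}_\infty .
\end{equation}
Indeed, $\norm G_\infty$ is at most twice the sum of the Hankel singular values of $G$, and each of these is at most $\norm{G+H}_\infty$ \cite{glover}.

The next lemma controls how the feasible set varies with frequency, using only the all-pass factors of the local poles.

\begin{lemma}\label{lem:freeze}
Let $\psi_j=\psi_j^0+U_jq_j$ be feasible with $\norm{\psi_j}_\infty\le\gamma$, and let $a_1,\dots,a_{n_j}$ be its local poles. Then $U_j$ is an isometry on $\ii\R$, $\norm{q_j}_\infty\le3\nu\gamma$, and for $s\in\ii\R$, $t\in\ii\R\cup\{\infty\}$,
\begin{equation}\label{eq:freeze}
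 \norm{\psi_j(t)-\psi_j^0(s)-U_j(s)q_j(t)}\le4\nu\gamma\sum_{k=1}^{n_j}|b_{a_k}(t)-b_{a_k}(s)| .
\end{equation}
\end{lemma}

\begin{proof}
We use the Blaschke--Potapov factorization in state-space form. Make $A_j$ upper triangular by a unitary change of basis. Let $c_k$ be the columns of $C_j$ and $\eta_k$ the entries of $\xi_j$. By \eqref{eq:lossless}, $\norm{c_k}^2=2r_{a_k}$ and $(A_j)_{kl}=-c_k^*c_l$ for $k<l$. Back substitution gives, for any vector $y$,
\begin{equation}\label{eq:compose}
 \psi_j^0(s)+U_j(s)y=\pi_{1,s}\circ\dots\circ\pi_{n_j,s}(D_jy),\qquad
 \pi_{k,s}(v)=v+c_k\frac{\eta_k-c_k^*v}{s-a_k}.
\end{equation}
The linear part $\theta_k(s)$ of $\pi_{k,s}$ multiplies $c_k$ by $b_{a_k}(s)$ and fixes $c_k^\perp$. So $\pi_{k,s}$ and $U_j(s)$ are isometries for $s\in\ii\R$.

Define $\psi^{(n_j)}=D_jq_j$ and $\psi^{(k-1)}(s)=\pi_{k,s}(\psi^{(k)}(s))$. These functions are stable and strictly proper, and $\psi^{(0)}=\psi_j$. By induction,
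\[
 \theta_k^{-1}\cdots\theta_1^{-1}\psi_j=\psi^{(k)}+G_k,\qquad
 G_0=0,\quad G_k=G_{k-1}+c_k\frac{\eta_k+c_k^*G_{k-1}}{s+\overline a_k}.
\]
Each step adds one state, so $G_k$ is antistable and strictly proper of degree at most $k$. By \eqref{eq:glover}, $\norm{\psi^{(k)}}_\infty\le(2k+1)\gamma$. Taking $k=n_j$ bounds $q_j$.

Evaluating the recursion at $-\overline a_k$ gives $\eta_k=c_k^*\psi^{(k-1)}(-\overline a_k)$. The maximum principle then yields $|\eta_k-c_k^*\psi^{(k)}(t)|\le4k\gamma\norm{c_k}$, and so
\[
 \norm{\pi_{k,t}(\psi^{(k)}(t))-\pi_{k,s}(\psi^{(k)}(t))}\le4k\gamma\,|b_{a_k}(t)-b_{a_k}(s)|.
\]
Write $\psi_j(t)$ using \eqref{eq:compose} and replace $\pi_{k,t}$ by $\pi_{k,s}$ for $k=1,2,\dots$ in turn. The outer maps are isometries, so the errors sum to at most the right side of \eqref{eq:freeze}.
\end{proof}

\section{Closed-loop pole selection}\label{sec:poles}

\subsection{Pole ladders}
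Fix an integer $\ell\ge100$ and set $m=\lceil c_0\log\ell\rceil$, where $c_0$ is an absolute constant chosen in the Appendix. An \emph{$\ell$-ladder} on a point $p$ of the OLHP is a set of distinct points $\ii\omega_p-yr_p$ with
\[
 m\ell^2\text{ values of }y\text{ in }(1,2),\qquad
 m\ell\text{ values of }y\text{ in }(2^k,2^{k+1})\quad\text{for each }k=1,\dots,9\ell .
\]
It has $10m\ell^2$ points. Their positions within these intervals are arbitrary, so ladders can be chosen to avoid any finite set. Geometric spacing of poles goes back to Newman \cite{newman}. Here it lets us switch between time scales with stable filters that act almost as convex weights.

\begin{lemma}\label{lem:cutoff}
Let $y>0$ and $y_k\in[2^ky,2^{k+1}y]$ for $|k|<\ell$. The filter
\[
 \chi(z)=\sum_{|k|<\ell}\frac{\ell-|k|}{\ell^2}\,\frac{y_k}{z+y_k}
\]
has $\chi(0)=1$. On $\ii\R$ it satisfies $|\chi|\le1$, $|\im\chi|\lesssim\ell^{-1}$, and $|\chi|+|1-\chi|\le1+O(\ell^{-2})$.
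\end{lemma}

\begin{proof}
The weights sum to one, which gives the first two claims. Let $z=\pm\ii2^\lambda y$, $X=\re\chi(z)\in(0,1)$, $Y=|\im\chi(z)|$, and $h=\max\{4,\ell-|\lambda|\}$. We have $|\im(y_k/(z+y_k))|\le2^{1-|k-\lambda|}$ and $\ell-|k|\le h+|k-\lambda|$. Hence $Y\lesssim h/\ell^2\le 1/\ell$.

If $h=4$, use $|\chi|+|1-\chi|\le1+2Y$. Otherwise, note that $\re(y_k/(z+y_k))$ is at least $1/2$ for $k\ge|\lambda|$ and at most $1/2$ for $k\le-|\lambda|-1$. Each of these groups has total weight $\gtrsim h^2/\ell^2$. Thus $X,1-X\gtrsim h^2/\ell^2$, and
\[
 |\chi|+|1-\chi|\le1+\frac{Y^2}{2X}+\frac{Y^2}{2(1-X)}\le1+O(\ell^{-2}).\qedhere
\]
\end{proof}

\subsection{Simple pole approximation}
No finite pole set approximates every $\Sbf$ with small error relative to $\norm{\Sbf}_\infty$, since the unit ball is not totally bounded. To remove the dependence on $\Sbf$ from \cite[Theorem 4]{duli}, we approximate an average of $\Sbf$ instead. The average barely increases norms and, by \eqref{eq:local} below and Lemma~\ref{lem:freeze}, it nearly preserves feasibility.

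\begin{theorem}\label{thm:spa}
Let $\Qcal$ be a set of $M$ points in the OLHP, let $\ell\ge\max\{100,\sqrt M\}$, and set $\delta=M/\ell^2$. Let $\Pcal$ be a union of disjoint $\ell$-ladders, one on each point of $\Qcal$. There are complex measures $\kappa_s$ on $\ii\R\cup\{\infty\}$, indexed by $s\in\ii\R$, for which the following hold.

\textbf{Statement 1.} For all $s\in\ii\R$ and $p\in\Qcal$,
\begin{equation}\label{eq:local}
 \int d\kappa_s=1,\qquad \int d|\kappa_s|\le1+O(\delta),\qquad
 \int|b_p(t)-b_p(s)|\,d|\kappa_s|(t)\lesssim\delta .
\end{equation}

\textbf{Statement 2.} For every $\Sbf\in\RR$, of any size, there are complex matrices $\{G_p\}_{p\in\Pcal}$ with
\begin{equation}\label{eq:approx}
 \sup_{s\in\ii\R}\Bigl\|\sum_{p\in\Pcal}\frac{G_p}{s-p}-\int\Sbf\,d\kappa_s\Bigr\|\lesssim\delta\norm{\Sbf}_\infty .
\end{equation}
\end{theorem}

The proof is in the Appendix.

\section{$\Htwo$ and $\Hinf$ control via SLS}\label{sec:control}

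A \emph{cover} is a finite set $\Qcal$ in the OLHP, closed under conjugation, such that every local pole $a$ satisfies $|a-p|\le r_p/2$ for some $p\in\Qcal$. The local poles themselves form a cover, so one can always take $M=|\Qcal|\le n\nu$.

The design procedure is as follows. Solve the LQR problems of Lemma~\ref{lem:column} and pick a cover. Place disjoint ladders on it, so that their union $\Pcal$ is closed under conjugation and contains no local pole. Then solve
\begin{equation}\label{eq:program}
 \min_{\{q_{j,p}\}}\ \norm{\Psibf}_\infty\quad\text{s.t.}\quad
 \psi_j=\psi_j^0+U_j\sum_{p\in\Pcal}\frac{q_{j,p}}{s-p},\qquad q_{j,\overline p}=\overline{q_{j,p}} .
\end{equation}
This minimizes a norm over a finite-dimensional affine space, so the minimum is attained. As in \cite{duli}, the KYP lemma turns it into a semidefinite program. Every candidate satisfies \eqref{eq:sls}. The poles in $\Pcal$ are simple, and so are the local poles whenever $A_j$ is diagonalizable. Zero residues give the exact $\Htwo$ optimum, so only the $\Hinf$ cost needs analysis.

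\subsection{General plants}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,C$ with the following property. Suppose \eqref{eq:sls} is feasible and $Q,R\succ0$. Let $\Qcal$ be a cover with $M$ points, let $0<\eps\le1/2$, and choose $\Pcal$ as above with
\[
 \ell=\bigl\lceil(c_1M\nu^2\sqrt\Delta/\eps)^{1/2}\bigr\rceil .
\]
Then $K=|\Pcal|$ satisfies \eqref{eq:count}, and every minimizer of \eqref{eq:program} is $\eps$-optimal.
\end{theorem}

\begin{proof}
The count follows from $K=10Mm\ell^2$. Let $\Psibf$ be any feasible response, with columns $\psi_j^0+U_jq_j$ and norm $\gamma$. Let $\hat q_j$ be the approximant that Theorem~\ref{thm:spa} gives for $q_j$, and let $\hat\Psibf$ have columns $\hat\psi_j=\psi_j^0+U_j\hat q_j$. Since $\kappa_s$ has mass one,
\[
 \hat\psi_j(s)-\int\psi_j\,d\kappa_s
 =U_j(s)\Bigl(\hat q_j(s)-\int q_j\,d\kappa_s\Bigr)
 +\int\bigl(\psi_j^0(s)+U_j(s)q_j(t)-\psi_j(t)\bigr)\,d\kappa_s(t).
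\]
The first term is $O(\nu\delta\gamma)$ by \eqref{eq:approx} and Lemma~\ref{lem:freeze}. For the second, if $|a-p|\le r_p/2$, then on the imaginary axis
\[
 |b_a(t)-b_a(s)|=\frac{2r_a|t-s|}{|t-a||s-a|}\le6\,|b_p(t)-b_p(s)| ,
\]
and the inequality extends to $t=\infty$. By \eqref{eq:freeze} and \eqref{eq:local}, the second term is $O(\nu^2\delta\gamma)$. The whole difference lies in $W^{1/2}\mathbb C^{I_j}$, so \eqref{eq:gram} gives
\[
 \|\hat\Psibf(s)\|\le\Bigl\|\int\Psibf\,d\kappa_s\Bigr\|+O(\sqrt\Delta\,\nu^2\delta\gamma)
 \le\bigl(1+O(\sqrt\Delta\,\nu^2\delta)\bigr)\gamma .
\]
For $c_1$ large enough, this is at most $(1+\eps)\gamma$.

Finally, average $\hat\Psibf(s)$ with $\overline{\hat\Psibf(\overline s)}$. This does not increase the norm. Since $\psi_j^0,U_j$ are real and $\Pcal$ is closed under conjugation, the result is a candidate in \eqref{eq:program}. Take the infimum over $\Psibf$.
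\end{proof}

\textbf{Remark:} The theorem bounds the number of poles. It makes no claim about the size of the residues or the conditioning of \eqref{eq:program}.

\subsection{Large networks}
If the local poles stay in a fixed compact subset of the OLHP, then one cover serves all network sizes. With $\nu$ and $\Delta$ bounded, $O(\eps^{-1}\log(1/\eps))$ shared poles then suffice on any graph. On grids we can drop the condition on the local poles by letting the added poles vary between columns. We use the shifting technique of \cite{hochbaum}.

\begin{corollary}\label{cor:grid}
Suppose \eqref{eq:sls} is feasible and $Q,R\succ0$. Suppose the states are located at points of $\mathbb Z^D$, at most $n_0$ per point, and interacting columns lie within sup-distance $d\ge1$. For $0<\eps\le1/2$ there is an $\eps$-optimal response in which each column has, besides its local poles, $O(\eps^{-2D-2}\log(1/\eps))$ simple poles. The implied constant depends only on $D,n_0,d,\nu,\Delta$.
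\end{corollary}

\begin{proof}
Let $L=\lceil\Delta Dd/\eps\rceil$. Tile $\mathbb Z^D$ by cubes of side $L$, and shift the tiling by $k(1,\dots,1)$ for $k=1,\dots,L$. Two interacting columns are separated by at most $Dd$ of these tilings.

The proof of Theorem~\ref{thm:main} applies to any subset of the columns. Apply it to each cube with accuracy $\eps/3$ and $M\le n_0\nu L^D$. For tiling $k$ this gives a feasible $\Psibf_k$ in which the columns of each cube form a submatrix of norm at most $\gamma=(1+\eps/3)\gamma^*$. The average $\Psibf$ of the $\Psibf_k$ is feasible, and on $\ii\R$
\[
 \Psibf^*\Psibf\preceq\frac1L\sum_k\Psibf_k^*\Psibf_k .
\]
The within-cube blocks contribute at most $\gamma^2I$. The remaining part has at most $\Delta$ nonzero entries per row, each of modulus at most $\gamma^2Dd/L$. So $\norm{\Psibf}_\infty\le\gamma\sqrt{1+\eps}\le(1+\eps)\gamma^*$. Each column uses $L$ pole sets, each of size $O(L^{2D}\eps^{-1}\log(1/\eps))$.
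\end{proof}

\section{Lower bounds}\label{sec:lower}

Both examples come from one construction. Take finitely many vectors $\mathbf T_j,\mathbf N_j\in\RR$ of a common length, and $\beta\ge0$. For scalars $v_j\in\RR$, let $\Psibf_0(v)$ be the matrix with columns
\[
 \begin{bmatrix}\mathbf T_j+\mathbf N_jv_j\\ \beta v_j\end{bmatrix}.
\]
Subsystem $j$ consists of stable realizations of $\mathbf T_j$ and $\mathbf N_j$ in controllable canonical form. The scalar input $u_j$ drives $\mathbf N_j$. We \emph{mark} the state at which the input of $\mathbf T_j$ enters. The subsystems are decoupled, and $\mathcal S_x,\mathcal S_u$ are block diagonal. Let $C_{\rm o}x$ be the sum of the outputs of all the realizations. For $0<\tau\le1$ set
\[
 Q=C_{\rm o}^\top C_{\rm o}+\tau I,\qquad R=\beta^2\mathbf 1\mathbf 1^\top+\tau I,
\]
and multiply the disturbances on unmarked states by $\tau$. Dividing those states by $\tau$ puts the plant in the form of Section~\ref{sec:setup}.

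In any feasible response, let $v_j$ be the response of $u_j$ to its marked disturbance. Then $v_j$ and column $j$ of $\Psibf_0(v)$ are constant linear images of that marked column. Moreover,
\begin{equation}\label{eq:embed}
 \norm{\Psibf_0(v)}_\infty\le\norm{\Psibf}_\infty,\qquad
 \limsup_{\tau\to0}\gamma^*\le\inf_v\norm{\Psibf_0(v)}_\infty .
\end{equation}
For the first inequality, discard the unmarked columns and the terms $\tau I$. For the second, fix $v$ and apply no control in the unmarked columns, which is feasible since the plant is stable. Below, $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\subsection{Shared poles}
We use the rational Bernstein inequality \cite{borwein}, transferred from the disk to the half-plane. If a scalar $v\in\RR$ has poles $a$, listed with multiplicity, then
\begin{equation}\label{eq:bernstein}
 |v'(\ii\omega)|\le\norm v_\infty\sum_a\frac{2r_a}{|\ii\omega-a|^2}.
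\end{equation}

\begin{theorem}\label{thm:shared}
For every sufficiently small $\eps$ there is a feasible problem with $Q,R\succ0$, $\nu=8$, $\Delta\le24$, and a cover of size $O(1)$, such that any $\eps$-optimal response using shared poles $\Pcal$ has
\[
 |\Pcal|\gtrsim\frac1{\eps\log^2(1/\eps)} .
\]
\end{theorem}

\begin{proof}
Set $h=1/(2\log(1/\eps))\le1/2$ and $\theta_0=12\eps/h$. For $\omega_0\in[1,2]$ let $z=s+\omega_0^2/s$. At $s=\ii\omega$ we have $z=\ii\theta$, with $\theta=\omega-\omega_0^2/\omega$. Let $X=[X_1\ X_2\ X_3]$ be a real $2\times3$ matrix whose rows are orthonormal and orthogonal to $(1,1,1)$. Apply the construction with
\[
 \mathbf T_j=\frac{(I+hzJ)X_j}{(1+z)^2},\qquad \mathbf N_j=\frac{zX_j}{(1+z)^2},\qquad\beta=\frac1{\sqrt3}.
\]
Both vectors have denominator $(s^2+s+\omega_0^2)^2$, so this gives three subsystems with eight states each. The network is the direct sum of these blocks for $\omega_0=1,1+3\theta_0,1+6\theta_0,\dots$ in $[1,2]$.

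The local poles are the LQR poles of the subsystems. Before the state rescaling, the subsystem data are continuous in $(\omega_0,h,\tau)\in[1,2]\times[0,1]^2$. The state matrix is Hurwitz and the input weight is at least $1/3$, so the Hamiltonian matrix never has imaginary eigenvalues. The local poles therefore lie in a fixed compact subset of the OLHP, which has a finite cover.

\emph{(Achievable cost)} In each block take all $v_j$ equal to $v=-h\int_\eps^1(z+y)^{-1}dy$. This is a uniform limit of Riemann sums lying in $\RR$, and $|v|\le1/2$. The singular values of $\Psibf_0$ are $|v|$ and $|1+\ii\theta v\pm h\theta|/(1+\theta^2)$. Also
\[
 \theta\im v=h\theta\bigl(\arctan(\theta/\eps)-\arctan\theta\bigr)\ge h(|\theta|-\eps-\theta^2).
\]
From $|1+y|\le1+\re y+|y|^2/2$ we get $|1+\ii\theta v\pm h\theta|\le1+\eps/2+\theta^2$. By \eqref{eq:embed} we can fix $\tau$ so that $\gamma^*\le1+\eps$.

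\emph{(Pole count)} An $\eps$-optimal response has $\norm{\Psibf_0(v)}_\infty\le1+3\eps$ in each block, so $\norm{v_j}_\infty\le2$. Consider the two positive frequencies at which $\theta=\pm\theta_0$. They lie within $\theta_0$ of $\omega_0$. At these frequencies the upper $2\times3$ block $Z$ of $\Psibf_0$ equals $X+O(\theta_0)$. For unit vectors $x\perp(1,1,1)$ we thus have $\norm{Zx}^2\ge1-O(\theta_0)$. The last row then gives $|\sum_jv_jx_j|^2\lesssim\theta_0$, so $|v_j-v_1|\lesssim\sqrt{\theta_0}$. Consequently,
\[
 Z=\frac{((1+zv_1)I+hzJ)X}{(1+z)^2}+O(\theta_0^{3/2}),\qquad
 1+3\eps\ge\norm Z\ge1-\theta\im v_1+h\theta_0-O(\theta_0^{3/2}).
\]
Since $3\eps=h\theta_0/4$ and $\sqrt{\theta_0}=o(h)$, we obtain $\theta\im v_1\ge h\theta_0/2$ at both frequencies. Hence $v_1$ varies by at least $h$ on $[\omega_0-\theta_0,\omega_0+\theta_0]$.

Integrate \eqref{eq:bernstein} over this interval. The local poles contribute $O(\theta_0)=o(h)$, so $\sum_{p\in\Pcal}2r_p/|\ii\omega-p|^2$ has integral at least $h/4$ there. There are at least $1/(3\theta_0)$ disjoint intervals of this kind, and the integral over $\R$ is $2\pi|\Pcal|$. Therefore $|\Pcal|\gtrsim h/\theta_0\gtrsim h^2/\eps$.
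\end{proof}

\subsection{Free poles}
We now fix the dimension and let each column choose its own poles. The $2\times2$ structure and its symmetrization are adapted from \cite{megretski}.

\begin{theorem}\label{thm:free}
For every sufficiently small $\eps$ there is a feasible problem with 12 states, two inputs, and $Q,R\succ0$, in which every $\eps$-optimal response has a column of degree $\gtrsim\eps^{-1/2}$.
\end{theorem}

\begin{proof}
Set $h=\sqrt\eps$ and $\alpha=\eps^2$. Apply the construction with $\beta=0$ and, omitting the zero row,
\[
 \Psibf_0=\frac1{1+s}\begin{bmatrix}f_1&1\\-1&f_2\end{bmatrix},\qquad
 f_j=\frac{h(1-s/\alpha)+s(s-\alpha)v_j}{(1+s)^2}.
\]
Each $\mathbf T_j$ and $\mathbf N_j$ has denominator $(1+s)^3$, so there are 12 states. As $v_j$ varies, $f_j$ ranges over all $f\in\RR$ with $f(0)=h$ and $f(\alpha)=0$. Note that
\begin{equation}\label{eq:lens}
 \norm{fI+J}^2=1+|f|^2+2|\im f| .
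\end{equation}

\emph{(Achievable cost)} Take $f_1=f_2=h\chi(s)(\alpha-s)/(\alpha+s)$, with $\chi$ from Lemma~\ref{lem:cutoff}. As $y\to0$, $\norm{f_j-h\chi}_\infty\to0$. Then letting $\ell\to\infty$ in \eqref{eq:lens} gives $\inf_v\norm{\Psibf_0}_\infty^2\le1+\eps$. By \eqref{eq:embed} we can fix $\tau$ so that $\gamma^*\le1+\eps$.

\emph{(Pole count)} Take an $\eps$-optimal response whose columns have degree at most $K$. Let $f=(f_1+f_2)/2$ and $g=f/(1+s)$. Then $g$ has degree at most $2K$, and $\norm g_\infty\le2$. Averaging $\Psibf_0$ with $J\Psibf_0J^\top$ and using \eqref{eq:lens} gives
\[
 1+2|\im f(\ii\omega)|\le(1+3\eps)^2(1+\omega^2).
\]
Use $g=f-sg$ for $|\omega|\le1$, and $|g|\le2$ otherwise. This gives $|\im g(\ii\omega)|\lesssim\eps+|\omega|^{1/2}$. By the Poisson formula, $|\im g(s)|\lesssim\eps+|s|^{1/2}$ for $\re s\ge0$.

Let $G(s)=g(\alpha s/(s+1))$. This function is stable, has degree at most $2K$, and satisfies $G(0)=h$ and $G(\infty)=0$. On $\ii\R$ we have $|G(s)-G(-s)|=2|\im G(s)|\lesssim\eps$. Applying \eqref{eq:glover} with $H(s)=-G(-s)$ gives $\sqrt\eps=h\lesssim K\eps$.
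\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:spa}}

We construct the measures, prove Statement 1 in Lemma~\ref{lem:measure}, and deduce Statement 2 from Lemmas~\ref{lem:analytic} and~\ref{lem:rational}. Normalize $\norm{\Sbf}_\infty=1$, and recall that $M\le\ell^2$.

Order $\Qcal=\{p_1,\dots,p_M\}$ so that $r_{p_1}\ge\dots\ge r_{p_M}$. Write $\Qcal_k=\{p_1,\dots,p_k\}$ and $\rho_p(\omega)=|\ii\omega-p|$. For each $k$, which we suppress in the notation, define
\begin{equation}\label{eq:sigma}
 \rho(\omega)=\min_{p\in\Qcal_k}\rho_p(\omega),\qquad
 \frac1{\sigma(\omega)}=\sum_{p\in\Qcal_k}\Bigl(\frac\ell{\rho_p(\omega)}+\frac{\ell^2r_p}{\rho_p(\omega)^2}\Bigr).
\end{equation}
Then $\rho$ is 1-Lipschitz, $\sigma\le\rho/\ell$, and $|\sigma'|\le2\sigma/\rho\le2/\ell$.

For $s=\ii\omega$ and $\sigma=\sigma(\omega)$, let $\mu_{k,s}$ be the measure whose density at $s+\ii t$ is
\[
 \frac{6\sigma^3}{\pi(t^2+\sigma^2)(t^2+4\sigma^2)} .
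\]
This is twice the Poisson kernel at height $\sigma$ minus the one at height $2\sigma$. So $\mu_{k,s}$ is a probability measure, and for stable proper rational $f$,
\begin{equation}\label{eq:poisson}
 \int f\,d\mu_{k,s}=2f(s+\sigma)-f(s+2\sigma).
\end{equation}
Let $\mu_{0,s}$ be the unit mass at $\infty$.

Let $\chi_k(s)=\chi((s-\ii\omega_{p_k})/r_{p_k})$, where $\chi$ is the filter of Lemma~\ref{lem:cutoff} with $y=2^{2\ell}$ and with its nodes taken from the $y$-values of the ladder on $p_k$. These nodes lie in $[2^\ell,2^{3\ell}]$, and $\chi_k$ has simple poles on that ladder. With $\chi_0=1$, set
\[
 \lambda_k=\chi_k\prod_{l>k}(1-\chi_l),\qquad \kappa_s=\sum_{k=0}^M\lambda_k(s)\,\mu_{k,s}.
\]
The ordered product here, and the weighted Cauchy kernel in Lemma~\ref{lem:analytic}, are in the spirit of Jones's construction \cite{jones}.

\begin{lemma}\label{lem:measure}
On $\ii\R$ we have $\sum_k|\lambda_k|\le1+O(\delta)$, and \eqref{eq:local} holds.
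\end{lemma}

\begin{proof}
The sum $\sum_k\lambda_k$ telescopes to one. Induction and Lemma~\ref{lem:cutoff} give
\[
 \sum_k|\lambda_k|\le\prod_{k=1}^M(|\chi_k|+|1-\chi_k|)\le(1+O(\ell^{-2}))^M=1+O(\delta).
\]
Likewise, $\sum_{k<l}|\lambda_k|\lesssim|1-\chi_l|$. It remains to prove the last bound in \eqref{eq:local} for $p=p_l$.

Suppose $k\ge l$, so that $p\in\Qcal_k$. For $|t|\le\rho_p/2$ we have $|b_p(s+\ii t)-b_p(s)|\le4r_p|t|/\rho_p^2$. The density has first absolute moment $O(\sigma)$, and mass $O((\sigma/\rho_p)^3)$ on $|t|>\rho_p/2$. By \eqref{eq:sigma},
\[
 \int|b_p-b_p(s)|\,d\mu_{k,s}\lesssim\frac{r_p\sigma}{\rho_p^2}+\frac{\sigma^3}{\rho_p^3}\lesssim\ell^{-2}.
\]

Now consider the terms with $k<l$. If $\rho_p\le2^{\ell/2}r_p$, their total weight is $\lesssim|1-\chi_l(s)|\le2^{-\ell}\rho_p/r_p\le2^{-\ell/2}$, and the integrand is at most $2$. Otherwise $|b_p(s)-1|=2r_p/\rho_p\lesssim2^{-\ell/2}$, and for $k\ge1$, \eqref{eq:poisson} gives
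\[
 \int|b_p-1|^2d\mu_{k,s}=2\re\int(1-b_p)\,d\mu_{k,s}\le12\,r_p/\rho_p\lesssim2^{-\ell/2}.
\]
For $k=0$ this integral is zero. In both cases the terms with $k<l$ contribute $O(2^{-\ell/4})=O(\ell^{-2})$.
\end{proof}

The average $\int\Sbf\,d\mu_{k,s}$ need not be a stable function of $s$, because $\sigma$ varies. We next correct this. Fix $k\ge1$, and let $\Gamma_-=\{\ii t-\sigma(t)/2:t\in\R\}$. All contours are oriented upward.

\begin{lemma}\label{lem:analytic}
There is a function $H_k$, analytic and bounded on and to the right of $\Gamma_-$, with $\norm{H_k}\lesssim1$ on $\Gamma_-$ and
\[
 \Bigl\|H_k(s)-\int\Sbf\,d\mu_{k,s}\Bigr\|\lesssim\delta\qquad(s\in\ii\R).
\]
\end{lemma}

\begin{proof}
Write $s=x+\ii\omega$. The polynomial $(s-p)(-s-\overline p)$ extends $\rho_p^2$ off the axis. For $|x|<\rho(\omega)/50$ and $p\in\Qcal_k$, it equals $\rho_p(\omega)^2$ times two factors, each within $1/50$ of one. Using principal square roots in \eqref{eq:sigma}, we obtain an analytic extension $\tilde\sigma$ on this region, with $|\tilde\sigma(s)-\sigma(\omega)|\le\sigma(\omega)/10$. Therefore
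\[
 F(s)=2\Sbf(s+\tilde\sigma(s))-\Sbf(s+2\tilde\sigma(s))
\]
is analytic for $-0.9\,\sigma(\omega)<x<\rho(\omega)/50$, and $\norm F\le3$ there. By \eqref{eq:poisson}, $F(s)=\int\Sbf\,d\mu_{k,s}$ on $\ii\R$. The function $\Sbf-F$ is a second difference of $\Sbf$, and $\norm{\Sbf''(s)}\le2/x^2$ for $x>0$. Hence
\[
 \norm{F-\Sbf}\lesssim\sigma^2/\rho^2\le\ell^{-2}\qquad\text{for }\rho/200\le x\le\rho/100 .
\]

Let $g(s)=\sum_{p\in\Qcal_k}(s-p)^{-1/2}$. On and to the right of $\Gamma_-$ we have $|\arg(s-p)|\le2\pi/3$. So $g$ is analytic there, and $|g(s)|\ge\frac12\sum_p|s-p|^{-1/2}$. With $\Gamma_+=\{\ii t+\rho(t)/100:t\in\R\}$, define
\[
 E(s)=\frac1{2\pi\ii\,g(s)}\int_{\Gamma_+}\frac{g(\zeta)\,(F(\zeta)-\Sbf(\zeta))}{\zeta-s}\,d\zeta .
\]
The integrand is $O(|\zeta|^{-3/2})$ at infinity, for fixed data and $s$. Set $H_k=F-E$ to the left of $\Gamma_+$, and $H_k=\Sbf-E$ to its right. By Cauchy's formula, $H_k$ is unchanged if $\Gamma_+$ is moved to $x=\rho/200$. Hence $H_k$ is analytic across both curves. Every large $s$ is at distance at least a fixed multiple of $|s|$ from one of the two curves. Using that curve, the integral decays like $|s|^{-1/2}$ or faster, so $H_k$ is bounded at infinity.

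Finally, let $-\sigma(\omega)/2\le x\le0$. Then $|g(s)|\gtrsim\rho(\omega)^{-1/2}$. For $\zeta=\ii t+\rho(t)/100$ we have $|\zeta-s|\gtrsim|t-\omega|+\rho(\omega)$, since $\rho$ is 1-Lipschitz. Thus
\[
 \norm{E(s)}\lesssim\frac{\rho(\omega)^{1/2}}{\ell^2}\sum_{p\in\Qcal_k}\int_\R\frac{dt}{|t-\omega_p|^{1/2}\,(|t-\omega|+\rho(\omega))}\lesssim\frac M{\ell^2}.
\]
Each integral is $O(\rho(\omega)^{-1/2})$, as one sees by replacing both $|t-\omega_p|$ and $|t-\omega|$ by their minimum. This proves both estimates.
\end{proof}

\begin{lemma}\label{lem:rational}
If $c_0$ is large enough, there is a strictly proper rational $\mathbf G_k$, with simple poles in the ladders on $\Qcal_k$, such that $\norm{\chi_kH_k-\mathbf G_k}_\infty\lesssim\ell^{-2}$.
\end{lemma}

\begin{proof}
We use the Hermite--Walsh interpolation formula \cite{walsh}. Let $\Theta=\prod_ab_a$, where $a$ runs over the ladders on $\Qcal_k$. These points lie to the left of $\Gamma_-$, since $\sigma(\omega_p)\le r_p/\ell$ for $p\in\Qcal_k$. Define
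\[
 \mathbf G_k(s)=\frac1{2\pi\ii}\int_{\Gamma_-}\chi_k(\zeta)H_k(\zeta)\,\frac{1-\Theta(s)/\Theta(\zeta)}{s-\zeta}\,d\zeta .
\]
The kernel is a linear combination of the functions $1/(s-a)$, so $\mathbf G_k$ has the required form. Without the term $\Theta(s)/\Theta(\zeta)$, the integral equals $\chi_kH_k$ by Cauchy's formula, because $\chi_kH_k$ decays like $1/|s|$. Write $\zeta=\ii t-\sigma(t)/2$. On $\ii\R$ we have $|\Theta(s)|=1$ and $|s-\zeta|\ge\sigma(t)/2$, so
\begin{equation}\label{eq:walsh}
 \norm{\chi_kH_k-\mathbf G_k}_\infty\lesssim\int_\R\frac{|\chi_k(\zeta)|}{|\Theta(\zeta)|}\,\frac{dt}{\sigma(t)} .
\end{equation}

Put $r=r_{p_k}$ and $I=\{t:\rho_{p_k}(t)\le2^{8\ell}r\}$. Each $a$ satisfies $|\ii t-a|\ge\rho(t)\ge100\,\sigma(t)$, so $|\zeta-a|$ is comparable to $|\ii t-a|$. This, \eqref{eq:sigma}, and the ordering of $\Qcal$ give
\[
 |\chi_k(\zeta)|\lesssim\min\Bigl\{1,\frac{2^{3\ell}r}{\rho_{p_k}(t)}\Bigr\},\qquad
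 \frac1\sigma\le2\ell^2\sum_{p\in\Qcal_k}\frac1{\rho_p},\qquad
 \rho_p(t)\ge\max\{r,|t-\omega_p|\}\quad(p\in\Qcal_k).
\]
Outside $I$, use $|\Theta(\zeta)|\ge1$ and the Cauchy--Schwarz inequality. The contribution to \eqref{eq:walsh} is
\[
 \lesssim M\ell^2\,2^{3\ell}r\,(2^{8\ell}r)^{-1/2}r^{-1/2}\le\ell^42^{-\ell}\lesssim\ell^{-2}.
\]

On $I$ we have $\int_Idt/\sigma\lesssim M\ell^3\le\ell^5$, so it suffices to show $|\Theta(\zeta)|\ge\ell^7$ there. Since $|b_a(\zeta)|^2=1+2\sigma r_a/|\zeta-a|^2$ and the fraction is at most one,
\[
 \log|\Theta(\zeta)|\gtrsim\sigma(t)\sum_a\frac{r_a}{|\ii t-a|^2}.
\]
Consider the ladder on $p\in\Qcal_k$. Its points with $y\in(1,2)$ contribute $\gtrsim m\ell^2r_p/\rho_p^2$ to the sum. If $\rho_p\le2^{9\ell}r_p$, it has at least $m\ell$ points with $\rho_p/2\le r_a\le2\rho_p$, and these contribute $\gtrsim m\ell/\rho_p$. For $t\in I$ this case includes $p=p_k$. Every remaining $p$ has $\rho_p>2^{9\ell}r\ge2^\ell\rho_{p_k}$, so the terms $\ell/\rho_p$ of these points sum to at most $M2^{-\ell}\ell/\rho_{p_k}\le\ell/\rho_{p_k}$. Comparing with \eqref{eq:sigma}, the sum is $\gtrsim m/\sigma(t)$. Thus $\log|\Theta(\zeta)|\gtrsim m\ge c_0\log\ell$, with an implied constant independent of $c_0$. Choose $c_0$ so that $\log|\Theta(\zeta)|\ge7\log\ell$.
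\end{proof}

To finish the proof of Theorem~\ref{thm:spa}, set
\[
 \mathbf G=\sum_{k=1}^M\mathbf G_k\prod_{l>k}(1-\chi_l).
\]
In each term the factors have their poles on different ladders. So $\mathbf G$ is strictly proper, with simple poles in $\Pcal$. Since $\Sbf(\infty)=0$, for $s\in\ii\R$ we have
\[
 \mathbf G-\int\Sbf\,d\kappa_s=\sum_{k=1}^M(\mathbf G_k-\chi_kH_k)\prod_{l>k}(1-\chi_l)
 +\sum_{k=1}^M\lambda_k\Bigl(H_k-\int\Sbf\,d\mu_{k,s}\Bigr).
\]
The products are $O(1)$ by Lemma~\ref{lem:cutoff}, so the first sum is $O(M/\ell^2)=O(\delta)$ by Lemma~\ref{lem:rational}. The second sum is $O(\delta)$ by Lemmas~\ref{lem:measure} and~\ref{lem:analytic}. This proves \eqref{eq:approx}.\hfill$\square$

\end{document}
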